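# Uncertainty Criteria of Every Finite Order Can Be Approximated on Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of evaluating uncertainty criteria for active learning with structured labels. The Gibbs error is attractive in this setting because it has an exact formula for mixtures of conditional random fields. We show that no such formula is needed. Let $p$ be a distribution given by a smooth decomposable circuit with nonnegative weights, a class that includes finite mixtures of chain and semi-Markov random fields, their latent-variable versions, and fixed-length probabilistic context-free grammars. We give a fully polynomial randomized approximation scheme for $\sum_y\varphi(p(y))$ whenever $\varphi\ge0$ is efficiently computable and, near zero, $\varphi(t)$ is nondecreasing while $\varphi(t)/t^\alpha$ is nonincreasing for some fixed $\alpha$. This covers the Shannon and Tsallis entropies and all power sums $\sum_y p(y)^\alpha$ with fixed rational $\alpha\ge0$. The case $\alpha=0$ is the recent approximate counting theorem for DNNF circuits and context-free languages. To our knowledge, no scheme was known on general circuits for any other nontrivial power. Under the randomized Gap Exponential Time Hypothesis, the exponent of the running time must grow linearly with $\alpha$, as ours does, and criteria of infinite order have no such scheme.

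## 1 Introduction

An active learner usually scores each unlabeled example by the uncertainty of its predicted label and queries the example with the highest score [2]. When the label is a sequence or a tree, the score is a sum over exponentially many labelings. Dynamic programming can evaluate common scores for a single conditional random field (CRF) [3]. A Bayesian learner, however, predicts with a mixture of hypotheses, and a nonlinear function of a mixture does not factorize.

Cuong et al. [1] found a criterion that avoids this difficulty. For a uniform mixture $p$ of CRFs with parameters $\lambda^1,\dots,\lambda^N$ and partition function $Z$, the Gibbs error is

$$1-\sum_y p(y)^2=1-\frac1{N^2}\sum_{i,j}\frac{Z_{\lambda^i+\lambda^j}}{Z_{\lambda^i}Z_{\lambda^j}}. \tag{1}$$

They knew no comparable method for entropy or least confidence, and counted this in favor of the Gibbs error. Equation (1) works because the exponent is an integer and the product of two hypotheses is again tractable. Later work on Rényi entropies for structured active learning relies on the same two properties [4, 5]. Without them, exact evaluation is #P-hard in general [5].

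Plain sampling gives additive estimates of the Shannon entropy and the Gibbs error. But long sequences typically have Gibbs errors exponentially close to one, so ranking them requires a *relative* estimate of $\sum_y p(y)^2$. For any $\alpha\ne1$, averaging $p(y)^{\alpha-1}$ over samples from $p$ has exponential relative variance, even for independent biased bits.

This paper asks which criteria can be estimated to small relative error in models that support sum-product dynamic programming. We show that neither property behind Equation (1) is necessary. It suffices that the criterion has *finite order*, a monotonicity and growth condition on small probabilities. One algorithm handles all such criteria on all probabilistic circuits, including mixtures whose components decompose the label in different ways. Its order-zero case is the theorem of Meel and de Colnet [6], which answered a question open since 1997 [7]. We build on their sampling idea, but our proof is self-contained.

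We also locate the limits of the result. Under standard complexity assumptions, negative and infinite orders are intractable, and our exponent has the right dependence on the order. Mutual information can be approximated for ordinary chain CRFs, but not for latent-variable hypotheses. All our results concern the evaluation of criteria for a given finite mixture. They make no claim about label complexity.

## 2 Preliminaries

Let $\mathcal Y$ be a set of $K$ labels, and let a labeling be an element of $\mathcal Y^n$. A *circuit* is a rooted directed acyclic graph. Each gate $g$ has a nonempty scope $I_g\subseteq\{1,\dots,n\}$ and computes a nonnegative function $p_g$ of the labels in its scope. There are three kinds of gates.

- A *leaf* has scope $\{i\}$ and computes $\mathbf 1(y_i=a)$ for some $a\in\mathcal Y$.
- A *sum gate* has one or two children with the same scope as itself. It adds them with positive rational edge weights.
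- A *product gate* has two children whose scopes partition its own. It multiplies them.

The root has scope $\{1,\dots,n\}$ and computes $p$. These are the smooth decomposable probabilistic circuits, also called sum-product networks [5, 8]. We write $s$ for the number of gates and $L\ge\max(s,n,K,2)$ for the bit length of the input. One pass through the circuit computes a value $p(y)$ or the total mass of all labelings with a given prefix. Restricting $p$ to a prefix gives another circuit, or the zero function, by deleting inconsistent leaves and propagating zeros.

A *criterion* is a function $\varphi:[0,1]\to[0,\infty)$ with $\varphi(0)=0$. We assume that $\varphi(t)$ can be computed to relative error $\varepsilon$ in time polynomial in $1/\varepsilon$ and the bit length of the rational $t$. The score of $p$ is

$$\Phi(p)\stackrel{\rm def}{=}\sum_y\varphi(p(y)).$$

We say that $\varphi$ has *order at most $\alpha$* if there is a rational $t_0>0$ such that

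$$\varphi(u)\le\varphi(v)\le(v/u)^\alpha\varphi(u)\qquad\text{for all }0<u\le v\le t_0. \tag{2}$$

Every continuous concave criterion has order at most one. Examples are the Gibbs error $t(1-t)$, the Shannon entropy $-t\ln t$, and the Tsallis entropies of positive order. For rational $\alpha\ge0$, the power sum $F_\alpha(p)=\sum_{y:p(y)>0}p(y)^\alpha$ has order at most $\alpha$. For $\alpha\neq1$, it determines the Rényi entropy $H_\alpha=(1-\alpha)^{-1}\ln F_\alpha$. We write $H_1$ for the Shannon entropy.

A *fully polynomial randomized approximation scheme* (FPRAS) returns an estimate within a factor $1\pm\varepsilon$ with probability at least $1-\delta$, in time polynomial in $L$, $1/\varepsilon$ and $\ln(1/\delta)$.

## 3 Approximating Uncertainty Criteria

Exact evaluation is already out of reach for the Gibbs error. Give each edge of a bipartite graph a binary label. Let $f$ indicate that every left vertex has exactly one chosen edge, and let $g$ indicate the same for the right vertices. Both are small circuits, and $\sum(f+g)^2-\sum f-\sum g$ is twice the number of perfect matchings. Computing this number is #P-hard [9]. We therefore aim for an FPRAS.

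### 3.1 Criteria of Finite Order

Our main result is the following.

**Theorem 1.** *Fix a criterion $\varphi$ of order at most $\alpha<\infty$. Then $\Phi(p)$ has an FPRAS on circuits of total mass at most one. For $\varepsilon,\delta\le1/2$, it uses $(L/\varepsilon)^{O(1+\alpha)}\ln(1/\delta)$ steps and evaluations of $\varphi$, up to a factor depending only on $t_0$.*

**Corollary 1.** *Fix a rational $\alpha\ge0$. For a distribution $p$ given by a circuit, each of the following takes randomized time polynomial in $L$ and $1/\varepsilon$:*

1. *estimating $F_\alpha(p)$ to relative error $\varepsilon$, and $H_\alpha(p)$ to additive error $\varepsilon$;*
2. *sampling, within total variation $\varepsilon$, from the distribution on the support of $p$ that is proportional to $p(y)^\alpha$.*

The algorithm samples derivations. A *derivation* $T$ of a gate $g$ is a tree obtained by starting at $g$ and following one edge at each sum gate and both edges at each product gate. Its leaves specify a labeling $y_T$ of $I_g$. Its weight $w(T)$ is the product of its edge weights. Thus $p_g(y)$ is the total weight of the derivations of $g$ with labeling $y$.

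Round $\alpha$ up to a positive integer, and define the *soft rank* of a value $t>0$ at gate $g$ by

$$\rho_g(t)\stackrel{\rm def}{=}\sum_y\min\{1,(p_g(y)/t)^\alpha\}. \tag{3}$$

Suppose that we have a table $r_g$ approximating $\rho_g$ within a constant factor. Given a size parameter $M$, a derivation $T$ of $g$ receives the threshold

$$\tau(T)\stackrel{\rm def}{=}\frac{w(T)}{t}\cdot\frac{M}{r_g(t)},\qquad t=p_g(y_T). \tag{4}$$

The first factor divides a labeling among its derivations. The second favors labelings that have few competitors of similar or greater value. Algorithm 1 builds derivations from the bottom up and discards some at random, so that no survival probability exceeds its threshold.

---

**Algorithm 1** Sampling derivations by soft rank

---

**Input:** A circuit, tables $r_g$ for its non-root gates, and $M$.

**for** each gate $g$, children before parents, **do**

1. Form the candidate derivations of $g$.
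   - At a leaf, take its only derivation $T$, with $q^-(T)=1$.
   - At a sum gate, extend each retained derivation $U$ of each child to a derivation $T$, with $q^-(T)=q(U)$.
   - At a product gate, join each pair $U,U'$ of retained derivations of the two children into $T$, with $q^-(T)=q(U)q(U')$.
2. Set $q(T)=\min\{q^-(T),\tau(T)\}$ for each candidate. At the root, set $q(T)=q^-(T)$ instead.
3. Retain each candidate independently with probability $q(T)/q^-(T)$. Call the retained set $R_g$.

**end for**

**return** $\displaystyle X=\sum_{T\in R_{\rm root}}\frac{w(T)}{p(y_T)}\cdot\frac{\varphi(p(y_T))}{q(T)}$.

---

The full analysis is in the supplementary material, and it rests on three observations. First, $X$ is unbiased, and two derivations are correlated only through shared subtrees. A shared subtree can be replaced by any other derivation of its gate, so the soft rank bounds how much of the score can depend on it.

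Second, for $\alpha>1$ this replacement argument requires the shared gates to account for a substantial part of $p(y)$. A union bound shows that almost every derivation has this property for all sets of its gates at once. The loss is polynomial per shared gate and does not accumulate with the depth of the circuit.

Third, the soft rank is itself a score of order at most $\alpha$. The algorithm can therefore compute its own tables, one gate at a time.

### 3.2 High, Infinite and Negative Orders

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH) [10, 11] in the following form. There are constants $c_0>0$ and $0<\gamma\le1/2$ such that no bounded-error randomized algorithm running in time $O(2^{c_0\ell})$ distinguishes satisfiable 3-CNF formulas, with $\ell$ variables and $O(\ell)$ clauses, from those in which every assignment satisfies at most a $1-\gamma$ fraction of the clauses.

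**Theorem 2.** *The following hold even for mixtures of product distributions on binary labels.*

1. *Under Gap-ETH there is a constant $c>0$ with this property. Let $A\ge1/c$, and suppose that $0<\varphi(\theta t)\le\theta^A\varphi(t)$ for all $\theta\in(0,1]$ and all sufficiently small $t>0$. Then no randomized algorithm running in time $O(L^{cA})$ estimates $\Phi(p)$ within a factor $1\pm1/3$ with probability $3/4$.*
2. *For fixed rational $\alpha<0$, the sum $F_\alpha$ has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.*

Under Gap-ETH, the best exponent of $L$ for approximating $F_\alpha$ is therefore $\Theta(\alpha)$ as $\alpha$ grows. The two theorems also give a dichotomy.

**Theorem 3.** *Let $\varphi$ be a criterion that is positive, nondecreasing and differentiable on some interval $(0,t_0)$. Suppose that $t\varphi'(t)/\varphi(t)$ has a limit $\alpha\in[0,\infty]$ as $t\to0$. Under Gap-ETH, $\Phi$ has an FPRAS for distributions given by circuits if and only if $\alpha<\infty$.*

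*Proof.* The ratio is the derivative of $\ln\varphi$ with respect to $\ln t$. If its limit is finite, then $\varphi$ has order at most $\alpha+1$, and Theorem 1 applies. If the limit is infinite, then Theorem 2(1) applies for every large $A$. $\square$

We say that $\varphi$ has *infinite order* in the second case. The limit $\max_y p(y)$ of $F_\alpha^{1/\alpha}$ is the confidence used by the least confidence rule. It was already known to be NP-hard to approximate in relative error [12, 13].

### 3.3 Mutual Information

For hypotheses $P_1,\dots,P_N$ with uniform mixture $p$, the mutual information between the hypothesis and the label is $I=H_1(p)-N^{-1}\sum_jH_1(P_j)$ [14]. Theorem 1 does not give a relative estimate of this difference. Call a circuit *unambiguous* if each labeling has at most one root derivation, as in an ordinary chain CRF.

**Theorem 4.** *If $P_1,\dots,P_N$ are given by $N$ sets of weights on one unambiguous circuit, then $I$ has an FPRAS. If instead $N=2$ and each hypothesis is a mixture of product distributions, then no randomized polynomial-time algorithm approximates $I$ within any constant factor, unless $\mathrm{NP}=\mathrm{RP}$.*

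The proofs of Theorems 2 and 4 are in the supplementary material.

## 4 Computing the Criteria for Structured Models

### 4.1 Bayesian Models with Latent Structure

Fix an input $x$, and assume rational potentials. The forward recursion of a chain CRF or a semi-Markov CRF [15] is a circuit of polynomial size. It remains one when hidden states or segment boundaries are summed out. The inside recursion of a weighted grammar in Chomsky normal form is likewise a circuit over strings of length $n$. A final sum gate divides by the partition function.

Further sum gates form the mixture of any finite sample of hypotheses. The hypotheses need not share features, hidden states or a dependency structure. For instance, they may be tree-structured models on different trees. Theorem 1 applies to all these mixtures, in time polynomial in the number of hypotheses. It does not address the error of replacing a continuous posterior by a finite sample.

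### 4.2 Batches and Partial Labelings

Suppose that examples are labeled independently given the hypothesis. The joint label distribution of a batch $S$ is then

$$p_S(y)=\frac1N\sum_{j=1}^N\prod_{x\in S}P_j(y_x\mid x).$$

This is a circuit whose size is linear in the total size of its components. If only some positions are to be annotated, we replace the other leaves by the constant one and absorb constants into edge weights. The resulting marginal is again a circuit.

We can thus estimate $H_\alpha(p_{S\cup\{x\}})$ to error $\varepsilon/2$ for each candidate $x$ and select the largest estimate. For fixed rational $\alpha\ge0$, this takes polynomial time at every batch size. With high probability, the selected candidate is within $\varepsilon$ nats of the best one. For $\alpha=2$, this is the greedy step of the batch Gibbs error criterion in [1], with collision probability $F_2$ within a factor $e^\varepsilon$ of the minimum.

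## 5 Related Work

Settles and Craven [2] compare uncertainty criteria for sequence labeling, and Cuong et al. [1] give Equation (1). Vergari et al. [5] classify exact operations on circuits. Their tractable Rényi entropies require either determinism, or an integer order together with one fixed hierarchical decomposition of the positions. Teso and Vergari [4] use the latter case for active learning with partial labelings. Theorem 1 removes both requirements at the price of a randomized relative error.

The closest algorithmic work concerns $F_0$. Karp, Luby and Madras [16] treated DNF formulas. Gore et al. [7] gave a quasi-polynomial scheme for context-free languages, and Arenas et al. gave polynomial schemes for word and tree automata [17, 18]. Meel and de Colnet [6] then treated general DNNF circuits and grammars. We take from them the idea of reusing one sample per gate and analyzing dependence through shared subtrees. The order-zero case of Theorem 1 is their result.

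Sampling inversely to rank to serve many monotone statistics is known for explicit data sets [19]. The step from counting to sampling in Corollary 1 is standard [20]. Our additions are the soft-rank thresholds for weighted derivations, their computation by the same algorithm, and the restriction to typical derivations that allows orders above one.

Relative approximation of distances between structured distributions is a neighboring topic. The positive half of Theorem 4 uses importance sampling from a tractable discrepancy, as Feng et al. [21] do for total variation between product distributions. We also recall a 2026 preprint that uses Lewis-weight sampling for total variation between circuits with a common decomposition. We have not checked its details and do not use it.

## 6 Conclusion

The exact formula for the Gibbs error is special, but its tractability in relative error is shared by every criterion of finite order on every smooth decomposable circuit with nonnegative weights. Under Gap-ETH, the order determines the best exponent for power sums up to a constant factor. We have not optimized the running time or tested the algorithm empirically. Circuits with negative weights, and hence models evaluated by determinants, are not covered by our analysis.

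---

# Supplementary Material

## A Proof of Theorem 1

We take $\alpha$ to be a positive integer and $\varepsilon\le1/2$ to be rational. Call $\varphi:[0,\infty)\to[0,\infty)$ *regular* if $\varphi(0)=0$ and the inequalities in (2) hold for all $0<u\le v$. Sections A.1–A.3 treat regular functions on circuits of arbitrary total mass. Section A.4 removes the regularity assumption. We abbreviate $\Phi(p)$ to $\Phi$.

### A.1 The Structure of Derivations

Two nodes of a derivation either lie on a common path from the top or have disjoint scopes. The circuit is acyclic and scopes are nonempty, so a gate occurs at most once in a derivation. We write $T_b$ for the subtree of $T$ at a gate $b$ occurring in it. It also follows that a gate has at most $2^s$ derivations. Every positive value $p_g(y)$ is thus a rational of $O(L)$ bits in $[2^{-2L},2^{2L}]$.

An *antichain* is a set $B$ of gates with pairwise disjoint scopes. Given $B$, we write a labeling as $y=((y_b)_{b\in B},z)$, where $y_b$ labels $I_b$ and $z$ labels the remaining positions. Let $p^B(y)$ be the total weight of the root derivations with labeling $y$ that contain every gate of $B$.

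**Lemma 1.** *For each antichain $B$ there is a function $c_B\ge0$ with the following property. Fix a derivation $U_b$ of each $b\in B$. The root derivations that contain all the $U_b$ and have outer labeling $z$ have total weight $c_B(z)\prod_bw(U_b)$. Consequently,*

$$p^B(y)=c_B(z)\prod_{b\in B}p_b(y_b)\le p(y). \tag{5}$$

*Proof.* Take a root derivation containing $B$. No gate of $B$ lies below another. Deleting everything below these gates leaves a tree that we call a context. Any context can be completed by any choice of derivations of the gates in $B$. Every root derivation containing $B$ arises exactly once in this way, and weights multiply. Let $c_B(z)$ be the total weight of the contexts with labeling $z$. This proves the first claim, and summing over the $U_b$ gives (5). $\square$

We now fix positive tables $r_g$ and describe the dependence among the retained derivations.

**Lemma 2.** *A derivation $T$ of $g$ belongs to $R_g$ with probability $q(T)$. For any root derivations $T,T'$, there is a possibly empty antichain $B$ of non-root gates such that $T_b=T'_b$ for all $b\in B$ and*

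$$\mathbb P[T,T'\in R_{\rm root}]=q(T)\,q(T')\prod_{b\in B}\tau(T_b)^{-1}.$$

*Proof.* The recursion in Algorithm 1 defines $q(U)$ and $q^-(U)$ for every derivation $U$, whether or not it becomes a candidate. Give each $U$ an independent coin with success probability $q(U)/q^-(U)$. A derivation is retained exactly when the coins of all its subtrees, including itself, succeed. The product of these probabilities telescopes to $q(T)$.

Next, each $q(U)$ is a product of thresholds of subtrees of $U$ with disjoint scopes, all at non-root gates. We see this by induction. If $q(U)<q^-(U)$, then $q(U)=\tau(U)$ and we use $U$ itself. Otherwise, we take the union of the collections for its children, which is empty at a leaf.

Let $U_1,\dots,U_k$ be the maximal common subtrees of $T$ and $T'$. They have disjoint scopes, and their coins are exactly the coins shared by $T$ and $T'$. The joint probability is therefore $q(T)q(T')/\prod_iq(U_i)$. Expanding each $q(U_i)$ into thresholds proves the lemma. $\square$

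### A.2 Accuracy of Algorithm 1

Call the tables *valid* if, for every non-root gate $g$ and every positive value $t$ of $p_g$,

$$2^{-\alpha-2}\rho_g(t)\le r_g(t)\le\rho_g(t). \tag{6}$$

Assume that the tables are valid, and set

$$\eta=\frac{\varepsilon}{64s},\qquad M=\frac{128\,s\,\eta^{1-\alpha}}{\varepsilon^2}.$$

For a root derivation $T$, put $a(T)=w(T)\varphi(p(y_T))/p(y_T)$. Then $\sum_Ta(T)=\Phi$ and $X=\sum_{T\in R_{\rm root}}a(T)/q(T)$.

Call $T$ *typical* if

$$p^B(y_T)\ge\eta^{|B|}p(y_T)$$

for every nonempty antichain $B$ of gates in $T$. The algorithm never needs to test this property.

**Lemma 3.** *We have $\sum_{T\text{ not typical}}a(T)\le\varepsilon\Phi/32$.*

*Proof.* Fix $y$ with $p(y)>0$. A derivation of $y$ that is not typical contains some nonempty antichain $B$ with $p^B(y)<\eta^{|B|}p(y)$. The derivations of $y$ containing this $B$ have total weight $p^B(y)$. Summing over the possible sets $B$, the derivations of $y$ that are not typical have total weight at most

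$$p(y)\sum_{k\ge1}\binom sk\eta^k=p(y)\big((1+\eta)^s-1\big)\le2s\eta\,p(y).$$

Multiply by $\varphi(p(y))/p(y)$ and sum over $y$. $\square$

The next lemma bounds the part of the score that can depend on given subtrees.

**Lemma 4.** *Let $B$ be a nonempty antichain of non-root gates, and let $U_b$ be a derivation of each $b\in B$. Then*

$$\sum_{\substack{T'\text{ typical}\\T'_b=U_b\ \forall b\in B}}a(T')\le\Phi\prod_{b\in B}\frac{\eta^{1-\alpha}\,\tau(U_b)}{M}.$$

*Proof.* Write $t_b=p_b(y_{U_b})$, $t=\prod_bt_b$ and $\omega=\prod_bw(U_b)$. Consider an outer labeling $z$ that occurs in the sum, and let $y=((y_{U_b})_b,z)$. By (5) and typicality,

$$0<c_B(z)\,t\le p(y)\le\eta^{-|B|}c_B(z)\,t.$$

Regularity and $\alpha\ge1$ then give

$$\frac{\varphi(p(y))}{p(y)}\le\eta^{(1-\alpha)|B|}\,\frac{\varphi(c_B(z)t)}{c_B(z)t}.$$

By Lemma 1, the derivations in the sum with outer labeling $z$ have total weight at most $c_B(z)\omega$. The whole sum is therefore at most

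$$\eta^{(1-\alpha)|B|}\,\frac{\omega}{t}\sum_z\varphi(c_B(z)t). \tag{7}$$

To bound the last sum, we let the inner labelings vary. For all $u\ge0$ and $x_b\ge0$, regularity implies

$$\varphi\Big(u\prod_bx_b\Big)\ge\varphi\Big(u\prod_b\min\{1,x_b\}\Big)\ge\varphi(u)\prod_b\min\{1,x_b^\alpha\}.$$

Apply this with $u=c_B(z)t$ and $x_b=p_b(y'_b)/t_b$. Together with (5) and monotonicity, it gives

$$\Phi\ge\sum_z\sum_{(y'_b)_b}\varphi\Big(c_B(z)\prod_bp_b(y'_b)\Big)\ge\Big(\sum_z\varphi(c_B(z)t)\Big)\prod_b\rho_b(t_b).$$

Hence (7) is at most

$$\Phi\prod_b\frac{\eta^{1-\alpha}\,w(U_b)}{t_b\,\rho_b(t_b)}.$$

The lemma now follows from $r_b\le\rho_b$ and Equation (4). $\square$

**Proposition 1.** *With valid tables and regular $\varphi$, we have $|X-\Phi|\le\varepsilon\Phi$ with probability at least $7/8$.*

*Proof.* If $\Phi=0$, then $X=0$. Otherwise, write $X=X_1+X_2$, where $X_1$ collects the typical derivations. Lemma 2 gives $\mathbb EX_1+\mathbb EX_2=\Phi$.

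A pair of derivations whose antichain in Lemma 2 is empty has zero covariance. We bound every other covariance by the corresponding second moment and sum over the possible antichains. Lemma 4 then gives

$$
\begin{aligned}
\operatorname{Var}X_1
&\le\sum_Ta(T)\sum_{B}\ \prod_{b\in B}\tau(T_b)^{-1}\sum_{\substack{T'\text{ typical}\\T'_b=T_b\ \forall b\in B}}a(T')\\
&\le\Phi^2\sum_{k\ge1}\binom sk\Big(\frac{\eta^{1-\alpha}}M\Big)^k
\le\frac{\varepsilon^2\Phi^2}{64},
\end{aligned}
$$

where $B$ ranges over the nonempty antichains of non-root gates in $T$. By Chebyshev's inequality, $|X_1-\mathbb EX_1|\le\varepsilon\Phi/2$ except with probability $1/16$.

Lemma 3 gives $\mathbb EX_2\le\varepsilon\Phi/32$. By Markov's inequality, $X_2\le\varepsilon\Phi/2$ except with probability $1/16$. In that case $|X_2-\mathbb EX_2|\le\varepsilon\Phi/2$, since both numbers lie in $[0,\varepsilon\Phi/2]$. Adding the two errors proves the proposition. $\square$

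### A.3 Running Time and Construction of the Tables

Sort the labelings with $p_g(y)>0$ in decreasing order of value. The $i$-th one has $\rho_g(p_g(y))\ge i$. With valid tables, every non-root gate therefore satisfies

$$\mathbb E|R_g|\le\sum_T\tau(T)=\sum_{y:p_g(y)>0}\frac{M}{r_g(p_g(y))}\le2^{\alpha+2}M(1+n\ln K)\stackrel{\rm def}{=}m.$$

A sum gate has at most $2m$ candidates in expectation. The children of a product gate have disjoint scopes and so share no descendants. Their retained sets are independent, which gives at most $m^2$ candidates in expectation.

Our table entries will be powers of two with $O(\alpha L)$ bits. Each $q(T)$ is a product of at most $n$ thresholds. Processing a candidate, including the evaluation of $p_g(y_T)$, thus takes time polynomial in $\alpha$, $L$ and the bit length of $M$. The expected cost of a run is $(L/\varepsilon)^{O(\alpha)}$.

We stop a run when it exceeds eight times this bound. It then fails with probability at most $1/8+1/8=1/4$. The median of $O(\ln(1/\delta'))$ independent runs fails with probability at most $\delta'$.

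We construct the tables with children before parents. Suppose that all proper descendants of $g$ have valid tables. For each integer $j$ with $|j|\le2L$, the function

$$\varphi_j(u)=\min\{1,(u/2^j)^\alpha\}$$

is regular. Its score on the subcircuit rooted at $g$ is $\rho_g(2^j)$. Algorithm 1 needs no table at its root, so we can use fresh runs to obtain an estimate $\hat\rho_j$ of this score within a factor $1\pm1/3$.

For $2^{j-1}<t\le2^j$, let $r_g(t)$ be the largest power of two not exceeding $3\hat\rho_j/4$. Then

$$\tfrac14\rho_g(2^j)\le r_g(t)\le\rho_g(2^j),\qquad 2^{-\alpha}\rho_g(t)\le\rho_g(2^j)\le\rho_g(t).$$

These inequalities give (6).

There are at most $s(4L+1)$ table estimates and one final estimate. Each uses fresh randomness, so its guarantee holds conditionally on the earlier tables being valid. We take $\delta'=\delta/(s(4L+1)+1)$ and apply a union bound. If a table estimate is zero, we abort. The time limits apply whether or not the tables are valid. This proves the theorem for regular $\varphi$.

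### A.4 Proof of Theorem 1 and Corollary 1

Let $\varphi$ satisfy (2), and let $p$ have total mass at most one. The function $\tilde\varphi(t)=\varphi(\min\{t,t_0\})$ is regular.

Call a prefix *heavy* if its total mass exceeds $t_0$. Each length has at most $1/t_0$ heavy prefixes, and we can list them by extending one label at a time. Every labeling either is itself heavy or has a unique shortest prefix that is not heavy. There are at most $1+nK/t_0$ prefixes of the latter kind.

We evaluate $\varphi$ directly on the heavy labelings. For each of the latter prefixes, all values of the restricted circuit are at most $t_0$, so $\varphi$ and $\tilde\varphi$ agree on them. We estimate its score by Section A.3, dividing $\delta$ among the prefixes. All terms are nonnegative, so addition preserves relative error. Using accuracy $\varepsilon/3$ both for sampling and for evaluating $\varphi$ proves Theorem 1. $\square$

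The first part of Corollary 1 follows by taking logarithms. For $H_1$, we use the Shannon criterion and the bound $H_1\le n\ln K$.

For the second part, we choose the labels in order. Given the current prefix, we estimate $F_\alpha$ for each of its $K$ extensions, with relative error $\varepsilon/(8n)$ and failure probability $\varepsilon/(2nK)$. We then choose an extension in proportion to the estimates. Including failures, each step is within total variation $\varepsilon/n$ of the correct conditional distribution. Coupling the $n$ steps proves the claim. $\square$

## B Proof of Theorem 2

**Part 1.** Take a Gap-ETH formula with $\ell$ variables, where $\ell$ is large. Set

$$u=\left\lceil\frac{2+(\ell+2)/A}{\gamma}\right\rceil,\qquad R=\ell\,2^u,\qquad\theta=6(1-\gamma)^u.$$

Since $6<e^2$, we have $\theta^A\le2^{-\ell-2}$.

Draw $R$ independent tuples, each consisting of $u$ independent uniformly random clauses. Let $f(y)$ count the tuples in which the assignment $y$ satisfies every clause. A tuple involves at most $3u$ variables, so its indicator is a sum of at most $8^u$ indicators of subcubes. In particular, we can compute $Z=\sum_yf(y)$ exactly.

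If $Z<R$, the formula is unsatisfiable and we stop. Otherwise, append $\ell$ fair bits $z$ and define

$$p(y,z)=\frac{f(y)}{2^\ell Z},\qquad t^*=\frac{R}{2^\ell Z}\le2^{-\ell}.$$

The distribution $p$ is a mixture of at most $\ell\,16^u$ product distributions. Its description length and construction time are at most $\operatorname{poly}(\ell)\,2^{4\ell/(\gamma A)}$.

If the formula is satisfiable, some $y$ has $f(y)=R$. Hence $\Phi(p)\ge2^\ell\varphi(t^*)$.

Suppose instead that every assignment satisfies at most a $1-\gamma$ fraction of the clauses. Each $f(y)$ is then binomial with mean at most $\mu=R(1-\gamma)^u$, and $\mu\ge\ell$. The Chernoff bound gives $\mathbb P[f(y)\ge6\mu]\le2^{-6\mu}$. Except with probability $2^{-5\ell}$, all values of $p$ are therefore at most $\theta t^*$. In that case,

$$\Phi(p)\le2^{2\ell}\theta^A\varphi(t^*)\le\tfrac14\,2^\ell\varphi(t^*).$$

An estimate within a factor $1\pm1/3$ distinguishes the two cases. Let $c=c_0\gamma/8$. For $A\ge1/c$, an algorithm running in time $O(L^{cA})$ would decide the formula in time $\operatorname{poly}(\ell)\,2^{c_0\ell/2}$. This contradicts Gap-ETH.

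**Part 2.** Given a 3-CNF formula with $\ell$ variables, let $v(y)$ count the clauses violated by $y$. This function is a sum of indicators of subcubes. Put $\xi=2^{-\lceil(\ell+2)/|\alpha|\rceil}$ and $p=(v+\xi)/Z$, where the normalizer $Z$ can be computed exactly.

If the formula is satisfiable, then $Z^\alpha F_\alpha(p)\ge\xi^\alpha\ge2^{\ell+2}$. Otherwise, $Z^\alpha F_\alpha(p)\le2^\ell$. An FPRAS would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. $\square$

## C Proof of Theorem 4

**The unambiguous case.** Suppressing the argument $y$, define

$$\psi=\frac1N\sum_j\Big(P_j\ln\frac{P_j}{p}-P_j+p\Big),\qquad \nu=\frac1N\sum_j\sqrt{P_j},\qquad d=p-\nu^2,$$

with $\psi=0$ where $p=0$. Then $I=\sum_y\psi(y)$. For $0\le r\le N$, the inequalities $2(1-r^{-1/2})\le\ln r\le r-1$ give

$$(\sqrt r-1)^2\le r\ln r-r+1\le(r-1)^2\le4N(\sqrt r-1)^2,$$

where the case $r=0$ follows by continuity. Since $0\le\nu\le\sqrt p$, we also have

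$$d\le\frac1N\sum_j\big(\sqrt{P_j}-\sqrt p\big)^2=2\sqrt p\,(\sqrt p-\nu)\le2d.$$

Taking $r=P_j/p$ shows that $d\le\psi\le8Nd$.

By unambiguity, $P_j(y)$ is the product of the weights along a single derivation. The same circuit with geometric-mean weights therefore computes $\sqrt{P_iP_j}$. Hence we can sum

$$d=\frac1N\sum_jP_j-\frac1{N^2}\sum_{i,j}\sqrt{P_iP_j}$$

over the labelings with any given prefix. This lets us compute $D=\sum_yd(y)$ and sample from $d/D$ one label at a time. If $D=0$, then $I=0$. Otherwise, $D\psi(y)/d(y)$ has mean $I$ and lies in $[D,8ND]$. Its relative variance is at most $8N$, so averages of $O(N/\varepsilon^2)$ samples and the median trick give an FPRAS.

Finite precision suffices. Each $P_j(y)$ is a rational of $O(L)$ bits, where $L$ is the total input length. Every nonzero value of $d$, and so every nonzero prefix sum, is thus at least $2^{-O(L)}$. Computing square roots and logarithms to polynomially many bits identifies the zeros and gives the other quantities with exponentially small relative error.

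**The latent-variable case.** Let $v(y)$ again count violated clauses, and set $\xi=2^{-2\ell}$. Append a label $z\in\{-1,1\}$ and define

$$P_\pm(y,z)=\frac{v(y)+\xi(1\pm z)}{Z},\qquad Z=2\sum_y(v(y)+\xi).$$

Both hypotheses are mixtures of polynomially many product distributions, and $Z$ can be computed exactly. Writing $k(b)=\frac12[(1+b)\ln(1+b)+(1-b)\ln(1-b)]$, we have

$$I=\frac2Z\sum_y(v(y)+\xi)\;k\!\left(\frac{\xi}{v(y)+\xi}\right).$$

Here $0\le k(b)\le b^2$ and $k(1)=\ln2$. A satisfiable formula gives $I\ge\xi/Z$. An unsatisfiable formula gives $I\le2^{\ell+1}\xi^2/Z=2^{1-\ell}\xi/Z$. Any constant-factor approximation therefore decides satisfiability for large $\ell$, which would imply $\mathrm{NP}=\mathrm{RP}$. $\square$
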